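# Bias-adjusted Nearest Neighbor Estimation in Recursive Models: A Sharp Threshold for Root-N Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression estimators with a fixed number of neighbors are inconsistent, but after a local polynomial adjustment their averages are root-$N$ consistent. We ask whether this survives when the nuisance function solves a linear recursive equation, such as a Bellman equation with discount factor $\gamma$. The estimation error is then fed back into the estimator indefinitely, through weights of both signs. We consider independent transitions on a compact $K$-dimensional state space, a bounded transition density that is continuous in the current state, and a solution with more than $K/2$ derivatives. Let $\kappa$ be the limiting average of the sum of squared weights. If $\gamma^2\kappa<1$ and the individual weights are bounded by a constant below $1/|\gamma|$, the estimator of the average value is root-$N$ consistent and asymptotically normal, without asymptotic bias. If $\gamma^2\kappa\ge1$, it is not root-$N$ consistent in any such Bellman model with Gaussian reward noise and an initial density bounded away from zero. For covariate densities bounded away from zero, one neighbor more than Imbens and Porter (2005) use gives a single rule that works for all $|\gamma|<1$. The same weights give root-$N$ estimators of simple real eigenvalues of the transition operator that exceed an explicit threshold and have smooth eigenfunctions.

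**JEL Classification:** C14, C61.

**Keywords:** *Matching, Nearest Neighbor Estimation, Bellman Equation, Policy Evaluation, Random Matrices*

## 1 Introduction

A regression estimator based on a fixed number of neighbors does not converge. Imbens and Porter (2005) observed that this need not matter when the regression is only a first step. They fit a polynomial through a few nearby points, chosen so that no weight is large. The fit has bounded variance and a bias below $N^{-1/2}$, and the second step averages the variance away. This removes the bias problem of matching (Abadie and Imbens, 2006) without tying any smoothing parameter to the sample size. Holzmann and Meister (2024) and Viel, Truquet and Yamane (2025) prove root-$N$ rates for related estimators in any dimension.

In these papers the nuisance function is the conditional expectation of an observed variable. In dynamic models it is usually defined by an equation in which it appears on both sides:

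$$g(x)=\mathbb E[\,Y+\gamma D\,g(X^+)\mid X=x\,]. \tag{1.1}$$

Here $X$ and $X^+$ are the current and the next state, and $Y$ is a payoff. With $D=1$ this is the Bellman equation for the value of a policy. With $D$ a stochastic discount factor it is an asset pricing equation, and the associated eigenvalue problem is that of Hansen and Scheinkman (2009). Root-$N$ estimators for such problems exist (e.g., Srisuma and Linton, 2012; Christensen, 2017; Kallus and Uehara, 2022), but they rely on consistent first steps tuned to the sample size.

There are two reasons to doubt that a fixed number of neighbors can replace those first steps. First, the sample version of (1.1) inverts a random operator that does not converge, so unbiasedness of the first step is no longer enough. Second, for $K\ge4$ the bias adjustment must reproduce quadratics, which requires negative weights. The usual stability argument, a contraction in the supremum norm, covers all discount factors only for nonnegative weights (Gordon, 1995; Ormoneit and Sen, 2002). Value iteration with local regression is known to diverge in examples (Boyan and Moore, 1995). The nearest neighbor methods for policy evaluation of Fonteneau, Murphy, Wehenkel and Ernst (2010) and Giegrich, Oomen and Reisinger (2023) use nonnegative weights and a finite horizon. The first paper gives error bounds, and the second proves consistency with a growing number of neighbors.

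We show that stability is governed by the squares of the weights rather than by their absolute sum. Let $\kappa$ be the limiting average of the sum of squared weights and $\bar w$ a bound on the individual weights. Suppose that the transitions are independent, that their density is bounded and continuous in the current state, and that $g$ has more than $K/2$ derivatives.

* If $\gamma^2\kappa<1$ and $|\gamma|\bar w<1$, the estimated average of $g$ is root-$N$ consistent and asymptotically normal (Theorem 4.1).
* If $\gamma^2\kappa\ge1$, it is not root-$N$ consistent around any centering (Theorem 4.2). This converse is for $D=1$, Gaussian payoff noise, and an averaging density bounded away from zero.
* Eigenvalues of the transition operator with modulus above $\max(\bar w,\sqrt\kappa)$ are estimated consistently. Simple real ones with smooth eigenfunctions are estimated at the root-$N$ rate (Theorem 4.3).

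The threshold does not involve the covariate density, which need not be smooth. In policy evaluation it is therefore the same whatever policy generated the data, given overlap.

The condition $\gamma^2\kappa<1$ has the form of the Kesten and Stigum (1966) condition for branching processes. Bordenave, Coste and Nadakuditi (2020) find a threshold of the same form for the outlying eigenvalues of sparse matrices with independent entries. Our use of the characteristic polynomial follows Bordenave, Chafaï and García-Zelada (2022) and Coste (2021), who also assume independent entries. Here the entries within a row are strongly dependent. The new steps are a bound by permanents that handles this dependence with the exact constant, a bordered version of that bound which delivers the root-$N$ rate, and the converse. The converse adapts the conditioning on a subspace used in the study of invertibility (e.g., Rudelson and Vershynin, 2008).

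## 2 The Scalar Covariate Case

This section gives an informal account with $K=1$ and $D=1$. Let $w_j(y)$ be the weight of unit $j$ in a local fit at $y$. Up to a small bias, the solution $\hat g$ of the sample version of (1.1) satisfies

$$\hat g(y)-g(y)=\sum_j w_j(y)\left\{\xi_j+\gamma\,[\hat g(X_j^+)-g(X_j^+)]\right\},\qquad \xi_j=Y_j+\gamma g(X_j^+)-g(X_j).$$

The points $X_j^+$ are independent draws from a density, so they typically have different neighbors. Repeated substitution therefore generates a tree. If the errors on the tree are uncorrelated with variance $\sigma^2$, generation $l$ contributes $\sigma^2\kappa(\gamma^2\kappa)^l$ to the variance. The total is finite exactly when $\gamma^2\kappa<1$.

Bounding the largest weight does not ensure this. Fit a line through the closest pair of points whose weights are at most 3 in absolute value, the bound that Imbens and Porter use in their application. In the limit, the ratio $V$ of the distances to the two nearest neighbors is uniform, and these neighbors are equally likely to be on opposite sides or on the same side of $y$. In the second case they are admissible if $V\le2/3$. Any other pair has $\sum_jw_j^2\ge1/2$. Hence

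$$\kappa\ge\frac12\int_0^1\frac{1+V^2}{(1+V)^2}\,dV+\frac12\int_0^{2/3}\frac{1+V^2}{(1-V)^2}\,dV+\frac1{12}>1.6 .$$

This rule works for the static problem $\gamma=0$. In the setting of Theorem 4.2 it fails for every $\gamma\ge0.8$.

The tree describes only about $\log N$ generations, after which its branches collide, whereas $\hat g$ involves all generations. Collisions could destroy convergence below the threshold or restore it above. We show that they do neither, provided that short loops are damped. A unit that is a neighbor of its own successor, with weight $w$, introduces a factor $1/(1-\gamma w)$. This is the role of the condition $|\gamma|\bar w<1$.

## 3 Nearest Neighbor Weights

### 3.1 Definitions

Let $\mathbb X\subset\mathbb R^K$ be a finite union of disjoint closed cubes. Let $h(x)$ be the vector of the $M=\binom{K+P}{P}$ monomials of degree at most $P$. Given $X_1,\dots,X_N\in\mathbb X$, a weighting rule is a measurable map $y\mapsto w(y)\in\mathbb R^N$ on $\mathbb X$.

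**Assumption 3.1** (WEIGHTS) *There are constants $k$, $\bar w$ and $\kappa$ such that:*

*(i) $w(y)$ has at most $k$ nonzero entries, $|w_j(y)|\le\bar w$, and $\sum_jw_j(y)h(X_j)=h(y)$;*

*(ii) $w_j(y)=0$ if $\|X_j-y\|>r_N$, where $r_N=N^{-1/K+o(1)}$;*

*(iii) $N\sum_j\left(\int|w_j(y)|\,dy\right)^2=O(1)$;*

*(iv) $\int\|w(y)\|^2\psi(y)\,dy\to\kappa\int\psi(y)\,dy$ for every bounded $\psi$.*

Define

$$\tau=\max(\bar w,\sqrt\kappa).$$

### 3.2 Feasibility

Fix $k\ge M$ and finite bounds $\bar w$ and $\bar\kappa$. Call a set $\mathcal M$ of $k$ units *admissible* at $y$ if $H=\sum_{j\in\mathcal M}h(X_j)h(X_j)'$ is nonsingular and the least squares weights $w_j=h(y)'H^{-1}h(X_j)$ satisfy

$$\max_{j\in\mathcal M}|w_j|\le\bar w,\qquad \sum_{j\in\mathcal M}w_j^2\le\bar\kappa .$$

Use the admissible set whose farthest member is closest to $y$, breaking ties by the second farthest member, and so on. If no set is admissible, use the nearest neighbor. With $k=M$ and $\bar\kappa=k\bar w^2$ this is a version of the Imbens–Porter rule.

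**Lemma 3.1** (FEASIBILITY) *Let the $X_i$ be i.i.d. with a density bounded away from zero on $\mathbb X$, and let $\min(\bar w,\bar\kappa)>1/(k-M+1)$. Then this rule satisfies (i) and (ii) with probability approaching one, (iii) with $O_p(1)$, and (iv) in probability. The constant $\kappa\le\bar\kappa$ depends only on $K,P,k,\bar w,\bar\kappa$.*

**Proof:** See Appendix.

We state the theorems conditionally on the covariates, along any sequence of designs satisfying Assumption 3.1. A conclusion that holds along every such sequence holds uniformly over designs that satisfy the assumption with common bounds. Under Lemma 3.1 the theorems therefore also hold unconditionally, with $O_p(1)$ in place of $O(1)$.

## 4 Bias-adjusted Nearest Neighbor Estimation of the Recursive Model

We observe an i.i.d. sample $(X_i,X_i^+,D_i,Y_i)$, $i=1,\dots,N$, and an independent i.i.d. sample $X_1^0,\dots,X_N^0$ of initial states with density $\nu$. All states lie in $\mathbb X$. The parameter of interest is $\theta=\mathbb E[g(X^0)]$.

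**Assumption 4.1** (TRANSITIONS) *The density $\nu$ is bounded, $|D|\le1$, and $\sup_x\mathbb E[|Y|^q\mid X=x]<\infty$ for every $q$. Given $X=x$, $X^+$ has a density $p(y|x)$. Both $p(y|x)$ and $t(y|x)=\mathbb E[D\mid X=x,X^+=y]\,p(y|x)$ are bounded, and continuous in $x$ uniformly in $y$.*

Let $\mu(x)=\mathbb E[Y|X=x]$ and $T\phi(x)=\int t(y|x)\phi(y)\,dy$, so that (1.1) reads $g=\mu+\gamma Tg$. The operator $T$ is Hilbert–Schmidt on $L^2(\mathbb X)$. Its eigenvalues have modulus at most one, so $I-\gamma T$ is invertible if $|\gamma|<1$.

Fix $s$ with $K/2<s\le P+1$; the choice $P=\lfloor K/2\rfloor$ allows this. Call $\phi$ *smooth* if there is a $C$ such that, for each $y$, some polynomial $\pi_y$ of degree at most $P$ satisfies $|\phi(x)-\pi_y(x)|\le C\|x-y\|^s$ on $\mathbb X$. Functions that are Hölder of order $s$ on each cube are smooth.

The estimator solves the sample version of (1.1):

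$$\hat g(y)=\sum_jw_j(y)\left\{Y_j+\gamma D_j\,\hat g(X_j^+)\right\},\qquad \hat\theta=\frac1N\sum_{i=1}^N\hat g(X_i^0). \tag{4.1}$$

Equivalently, $\hat g(y)=w(y)'(I-\gamma W)^{-1}\mathbf Y$, where $\mathbf Y=(Y_i)_{i\le N}$ and $W$ is the sparse matrix with entries

$$W_{ij}=D_i\,w_j(X_i^+).$$

For $\gamma=0$, $\hat\theta$ is the bias-adjusted matching estimator.

### 4.1 Below the Threshold

Let $\omega$ solve $\omega(y)=\nu(y)+\gamma\int t(y|x)\omega(x)\,dx$, and let $\sigma^2(x)=\mathbb V(Y+\gamma Dg(X^+)\mid X=x)$. Let $S_{ij}=\mathbb E[W_{ij}^2]$ and $v=(I-\gamma^2S)^{-1}(\sigma^2(X_j))_{j\le N}$. Define

$$V_N=\mathbb V(g(X^0))+\sum_{j=1}^Nv_j\left\{N\Big(\int w_j\,\omega\Big)^2+\int w_j^2\,\nu\right\}.$$

**Theorem 4.1** (ROOT-$N$ CONSISTENCY) *Suppose that Assumptions 3.1 and 4.1 hold, $I-\gamma T$ is invertible, $g$ is smooth, and $|\gamma|\tau<1$. Then:*

*(i) $I-\gamma W$ is invertible with probability approaching one, $V_N=O(1)$, and $\hat\theta-\theta=O_p(N^{-1/2})$;*

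*(ii) if $\sigma^2(x)$ is bounded away from zero, then $\sqrt N\,V_N^{-1/2}(\hat\theta-\theta)\xrightarrow{d}\mathcal N(0,1)$.*

**Proof:** See Appendix.

If $D=1$ and $\sigma^2(x)=\sigma^2$, then $v_j\to\sigma^2/(1-\gamma^2\kappa)$ uniformly in $j$. The variance is then that of a static matching estimator, with the error variance multiplied by $1/(1-\gamma^2\kappa)$.

### 4.2 At and Above the Threshold

**Theorem 4.2** (FAILURE) *Suppose that Assumptions 3.1 and 4.1 hold, $D=1$, and $\nu$ is bounded away from zero. Suppose that $Y=\mu(X)+\varepsilon$, with $\varepsilon$ nondegenerate Gaussian and independent of $(X,X^+)$. If $\gamma^2\kappa\ge1$, then for all constants $c_N$ and every $B$,*

$$\Pr\left(I-\gamma W\text{ is invertible and }\sqrt N\,|\hat\theta-c_N|\le B\right)\to0 .$$

**Proof:** See Appendix.

In this model the two theorems give an equivalence. If $g$ is smooth, $|\gamma|<1$ and $|\gamma|\bar w<1$, then $\hat\theta$ is root-$N$ consistent if and only if $\gamma^2\kappa<1$. The failure occurs for every transition density and payoff function in the model, and is not a worst-case statement.

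### 4.3 Eigenvalues

**Theorem 4.3** (EIGENVALUES) *Suppose that Assumptions 3.1 and 4.1 hold.*

*(i) Let $\varrho>\tau$, and let $T$ have no eigenvalue of modulus $\varrho$. With probability approaching one, $W$ and $T$ have the same number of eigenvalues of modulus above $\varrho$, counting algebraic multiplicity. These can be paired so that the differences are $o_p(1)$.*

*(ii) Let $\lambda$ be a real, algebraically simple eigenvalue of $T$ with $|\lambda|>\tau$ and a smooth real eigenfunction $\varphi$. The eigenvalue $\hat\lambda$ of $W$ closest to $\lambda$ satisfies $\hat\lambda-\lambda=O_p(N^{-1/2})$.*

*(iii) Suppose in addition that $\sigma_\lambda^2(x)=\mathbb V(D\varphi(X^+)\mid X=x)$ is bounded away from zero. Let $\omega_\lambda$ be the left eigenfunction with $\int\omega_\lambda\varphi=1$, and let $v^\lambda=(I-\lambda^{-2}S)^{-1}(\sigma_\lambda^2(X_j))_{j\le N}$. Then*

$$\Big\{\sum_jv_j^\lambda\Big(\int w_j\,\omega_\lambda\Big)^2\Big\}^{-1/2}(\hat\lambda-\lambda)\xrightarrow{d}\mathcal N(0,1).$$

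**Proof:** See Appendix.

By Lemma 3.1, a large enough fixed $k$ makes $\tau$ smaller than any given positive number.

## 5 Application: Policy Evaluation

Let $X$ consist of a continuous state and one of finitely many actions, with one cube for each action. Let $X^+$ consist of the next state and an action drawn from the policy to be evaluated, and form $X^0$ from an initial state in the same way. With $D=1$, $g$ is the action-value function and $\theta$ is the value of the policy. The policy that generated the data enters only through the density of $X$. It need not be known, smooth, or estimated.

The following rule has no constant to choose beyond the degree $P$. Use the closest $M+1$ points for which the least squares prediction is no noisier than a single observation, that is, $\sum_jw_j^2\le1$.

**Corollary 5.1** (ONE MORE NEIGHBOR) *Suppose that Assumption 4.1 holds, $X$ has a density bounded away from zero on $\mathbb X$, $g$ is smooth, and $|\gamma|<1$. For the rule with $k=M+1$ and $\bar w=\bar\kappa=1$, the conclusions of Theorem 4.1 hold. With probability approaching one, value iteration on (4.1) converges to $\hat g$ from any starting function.*

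**Proof:** Lemma 3.1 applies and gives $\tau\le1$. Theorem 4.3(i) with $1<\varrho<1/|\gamma|$ shows that $\gamma W$ has spectral radius below one with probability approaching one. □

Inference does not require an estimate of $V_N$. Suppose that $\sigma^2(x)$ is bounded away from zero, split both samples into a fixed number $q\ge2$ of groups, and compute $\hat\theta$ in each. Given the covariates, the estimates are independent and asymptotically normal around $\theta$. For independent normal variables with a common mean and arbitrary variances, the usual 95% $t$-interval has coverage at least 95% (Bakirov and Székely, 2005). It is therefore asymptotically valid here, as in Ibragimov and Müller (2010).

## 6 Conclusion

An inconsistent first step with a fixed number of neighbors can be used inside a linear recursive equation, and the sum of squared weights determines when. The threshold is a property of the estimator (4.1), not a bound for all estimators, and we make no efficiency claim. We have not treated a single dependent trajectory, the nonlinear Bellman equation of optimal control, or the range $1/\bar w\le|\gamma|<\kappa^{-1/2}$. For random $D$ we have shown only that the condition is sufficient.

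## Appendix

**Proof of Lemma 3.1:** Take $M$ points of $[0,1/2]^K$ on which polynomial interpolation is unique, one of them the origin. Repeat the origin $k-M+1$ times. The least squares weights at $y=0$ are then $1/(k-M+1)$ or zero. By continuity there are $k$ disjoint cubes in $(0,1)^K$ such that any choice of one point from each is admissible at $0$.

Least squares weights are invariant under affine maps. For every $y\in\mathbb X$ and small $r$, $\mathbb X$ contains a cube of side $r$ with a vertex at $y$. So there are $k$ disjoint cubes of side at least $cr$, within distance $\sqrt K r$ of $y$, that yield an admissible set if all are occupied. The distance $r(y)$ to the farthest selected point, taken to be infinite if no set is admissible, thus satisfies

$$\Pr(r(y)\ge r)\le Ce^{-cNr^K},\qquad r\le\operatorname{diam}\mathbb X .$$

Each of these cubes contains a cell of a fixed grid with mesh proportional to $r$. For $r^K=(\log N)^2/N$ all cells are occupied with probability approaching one. This gives (i) and (ii).

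If $w_j(y)\ne0$, then $\|X_j-y\|$ is at most the value of $r(y)$ computed without unit $j$. By the Cauchy–Schwarz inequality,

$$\Pr(w_j(y)\ne0,\ w_j(\tilde y)\ne0\mid X_j)\le C\exp\{-cN(\|X_j-y\|^K+\|X_j-\tilde y\|^K)\}.$$

Integrating over $y$ and $\tilde y$ gives $\mathbb E(\int|w_j|)^2\le C/N^2$, and hence (iii).

Consider an interior Lebesgue point $y$ of the density. The sample centered at $y$ and magnified by $N^{1/K}$ converges, in total variation on bounded sets, to a homogeneous Poisson process. The limits at two distinct points are independent. The vector $w(y)$ is determined by the points within distance $r(y)=O_p(N^{-1/K})$, and the rule is scale invariant. So $\mathbb E\|w(y)\|^2\to\kappa$, the mean under a unit Poisson process, and the covariance of $\|w(y)\|^2$ and $\|w(\tilde y)\|^2$ tends to zero for almost all pairs. Dominated convergence gives (iv). □

**Notation.** From now on the covariates are fixed and Assumptions 3.1 and 4.1 hold. We call $(X_i^+,D_i,Y_i)$ *row $i$*. The rows are independent. An *error vector* is a real vector $\xi$ whose $i$th entry is a mean zero function of row $i$. Put

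$$\Delta=W-\mathbb EW,\qquad G(z)=(I-z\Delta)^{-1}.$$

By Assumption 3.1(i) and (ii), uniformly in $i$ and $j$,

$$|\Delta_{ij}|\le\bar w+o(1),\qquad\sum_j|\Delta_{ij}|\le2k\bar w,\qquad\mathbb E|W_{ij}|\le N^{-1+o(1)}.$$

Let $\tilde p=p+\epsilon_N$, where $\epsilon_N\to0$ is the modulus of continuity of $p$ in $x$ at distance $r_N$. Then

$$w_j(x)\ne0\quad\Longrightarrow\quad p(y|X_j)\le\tilde p(y|x)\ \text{ for all }y. \tag{A.1}$$

Let $dQ(y)=\|w(y)\|^2dy$ and $\kappa_N=\sup_x\int\tilde p(y|x)\,dQ(y)$. The functions $p(\cdot|x)$ form a compact set in the supremum norm, so the convergence in Assumption 3.1(iv) is uniform over them, and $\kappa_N\to\kappa$. Also $\kappa_N\ge1/k$, because the weights sum to one. Bounding one factor by a constant and integrating out the others in turn gives, for an integer $C_0$ and all $l\ge1$,

$$\int\tilde p(y_2|y_1)\cdots\tilde p(y_l|y_{l-1})\,\tilde p(y_1|y_l)\,dQ^l\le C_0\kappa_N^l. \tag{A.2}$$

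The same bound holds with $\sup\tilde p$ in place of the factor $\tilde p(y_1|y_l)$. If $c(\pi)$ is the number of cycles of a permutation $\pi$ of $m$ objects, then

$$\sum_\pi C_0^{c(\pi)}=C_0(C_0+1)\cdots(C_0+m-1)\le m!\,(m+1)^{C_0}. \tag{A.3}$$

**Lemma A.1** (SECOND MOMENTS OF DETERMINANTS) *Let $\rho^2\kappa<1$. There is a $C$ such that for large $N$, all nonrandom $a\in\mathbb R^N$ and all error vectors $\xi$,*

$$\mathbb E\sup_{|z|\le\rho}|\det(I-z\Delta)|^2\le C,\qquad\mathbb E\sup_{|z|\le\rho}|\det(I-z\Delta)\,a'G(z)\xi|^2\le C\|a\|^2\max_i\mathbb E\xi_i^2 .$$

**Proof:** Both expressions are polynomials in the complex variable $z$. By Minkowski's inequality it suffices to bound the second moment of the $m$th coefficient by a fixed polynomial in $m$ times $\kappa_N^m$, with the factor $\|a\|^2\max_i\mathbb E\xi_i^2$ in the second case.

The coefficient of $z^m$ in the first polynomial is $\pm\sum_{|A|=m}\det\Delta_{AA}$. Each term depends only on the rows in $A$ and has mean zero in each of them, so the terms are orthogonal. By multilinearity, $\det\Delta_{AA}$ arises from $\det W_{AA}$ by centering in each row, which is an orthogonal projection. It therefore suffices to bound $\sum_A\mathbb E(\det W_{AA})^2$.

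Let $d_A(y_1,\dots,y_m)=\det(w_j(y_b))_{b\le m,\,j\in A}$. Since $|D|\le1$ and $d_A^2$ is symmetric,

$$\mathbb E(\det W_{AA})^2\le\frac1{m!}\int d_A(y)^2\operatorname{per}\big(p(y_b|X_j)\big)_{b\le m,\,j\in A}\,dy,$$

where per is the permanent. If $d_A(y)\ne0$, there is a bijection $c\mapsto j(c)\in A$ with $w_{j(c)}(y_c)\ne0$. A permanent is unchanged when its columns are reordered. By (A.1) it is therefore at most $\operatorname{per}(\tilde p(y_b|y_c))_{b,c\le m}$, which does not depend on $A$. The Cauchy–Binet formula and Hadamard's inequality give $\sum_Ad_A(y)^2\le\prod_b\|w(y_b)\|^2$. Expanding the permanent and applying (A.2) to each cycle, and then (A.3),

$$\sum_{|A|=m}\mathbb E(\det W_{AA})^2\le\frac1{m!}\int\operatorname{per}(\tilde p(y_b|y_c))\,dQ^m\le(m+1)^{C_0}\kappa_N^m .$$

For the second polynomial, let $\max_i\mathbb E\xi_i^2=1$. The polynomial is minus the determinant of $I-z\Delta$ bordered by $\xi$ and $a'$. Its coefficient of $z^{m-1}$ is

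$$\pm\sum_{|A|=m}\det\begin{pmatrix}\Delta_{AA}&\xi_A\\a_A'&0\end{pmatrix}.$$

As before the terms are orthogonal, and replacing $\Delta$ by $W$ does not decrease their second moments. Expand along the last column, use the Cauchy–Schwarz inequality, and note that $\xi_i$ is independent of its cofactor. The second moment of the term for $A$ is then at most

$$\frac m{(m-1)!}\int\tilde d_A(y)^2\sum_\iota\prod_{b<m}p(y_b|X_{\iota(b)})\,dy .$$

Here $\tilde d_A$ is the determinant with rows $w(y_1)_A',\dots,w(y_{m-1})_A',a_A'$, and $\iota$ ranges over injections of $\{1,\dots,m-1\}$ into $A$.

If $\tilde d_A(y)\ne0$, all elements of $A$ but one can be matched to $y_1,\dots,y_{m-1}$ as above. Give the remaining element the label $m$, and put $\tilde p(\cdot|y_m)=\sup\tilde p$. The sum over $\iota$ is at most $\sum_\pi\prod_{b<m}\tilde p(y_b|y_{\pi(b)})$, over permutations $\pi$ of $\{1,\dots,m\}$. Moreover $\sum_A\tilde d_A^2\le\|a\|^2\prod_{b<m}\|w(y_b)\|^2$. By (A.2) and (A.3) the total is at most $m^2(m+1)^{C_0}\kappa_N^{m-1}\|a\|^2$. □

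Call a sequence of random variables *mild* if each of its absolute moments is at most $N^{o(1)}$. A mild variable exceeds $N^\epsilon$ with probability smaller than any power of $N$. A maximum of $N$ uniformly mild variables is mild, by a union bound applied to a high moment. The number of nonzero entries in a column of $W$ is a sum of independent indicators with mean at most $N^{o(1)}$, so its maximum over columns is mild. Hence $\Lambda$, defined as one plus the largest row or column sum of $|\Delta_{ij}|$, is mild.

For a fixed directed multigraph $\mathcal H$, with loops allowed, let $\Sigma(\mathcal H)$ be the sum of $\prod_{\text{edges }(i,j)}|\Delta_{ij}|$ over all labelings of its vertices by distinct units.

**Lemma A.2** (COUNTING) *Let $\mathcal H$ have $e$ edges.*

*(i) If $\mathcal H$ is connected, ignoring directions, then $\Sigma(\mathcal H)\le N\Lambda^e$.*

*(ii) If it also contains a directed cycle, then $\mathbb E[|\Xi|\,\Sigma(\mathcal H)]\le N^{o(1)}$ for every mild $\Xi$.*

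*(iii) If every vertex has a successor and some vertex has two distinct successors, then $\mathbb E\Sigma(\mathcal H)\le N^{-1+o(1)}$.*

**Proof:** For (i), bound the edges outside a spanning tree by $\Lambda$ and sum out the leaves in turn.

For (ii), the same argument gives $\Sigma(\mathcal H)\le\Sigma(\mathcal C)\Lambda^e$, where $\mathcal C$ is a simple directed cycle, of length $l$ say. Its edges use different rows, so $\mathbb E\Sigma(\mathcal C)\le(N\max\mathbb E|\Delta_{ij}|)^l\le N^{o(1)}$. The event $|\Xi|\Lambda^e>N^\epsilon$ contributes a negligible amount, because $\Sigma(\mathcal C)\le CN^l$.

For (iii), let there be $n$ vertices. Keep one edge leaving each vertex, and two distinct edges leaving the special one. Bound the other edges by a constant. Take expectations row by row, bounding each ordinary row by $N^{-1+o(1)}$. One of the two special edges is not a loop, and summing over the label of its endpoint costs only $2k\bar w$. The total is at most $N^{n-1}N^{-n+o(1)}$. □

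For the rest of the Appendix fix $\rho<1/\tau$, and let $\Gamma=\min_{|z|\le\rho}|\det(I-z\Delta)|$.

**Lemma A.3** (RESOLVENT BOUND) *We have $1/\Gamma=O_p(1)$. For large $N$, all nonrandom $a$ and all error vectors $\xi$,*

$$\mathbb E\Big[\Gamma^2\sup_{|z|\le\rho}|a'G(z)\xi|^2\Big]\le C\|a\|^2\max_i\mathbb E\xi_i^2 . \tag{A.4}$$

**Proof:** The inequality follows from Lemma A.1. For the first claim we show that for each fixed $m$,

$$\limsup_N\mathbb E|\operatorname{tr}\Delta^m|\le2mC_0\tau^m. \tag{A.5}$$

The trace is a sum over closed walks. By Lemma A.2(iii), walks in which some vertex has two distinct successors are negligible. Every other walk goes $m/l$ times around a simple cycle whose length $l$ divides $m$. For an ordered $l$-tuple $c$ of distinct units, let $\Delta(c)$ be the product of the entries around the cycle. By independence, (A.1) and (A.2),

$$\sum_c\mathbb E\Delta(c)^2\le\operatorname{tr}S^l\le\int\sum_{i_1,\dots,i_l}\prod_{b=1}^lw_{i_{b+1}}(y_b)^2\,p(y_b|X_{i_b})\,dy\le C_0\kappa_N^l,$$

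with $i_{l+1}=i_1$. If $m/l\ge2$, it follows that

$$\mathbb E\sum_c|\Delta(c)|^{m/l}\le C_0\kappa^l\bar w^{m-2l}+o(1)\le C_0\tau^m+o(1).$$

If $l=m$, expand $\mathbb E(\sum_c\Delta(c))^2$. Pairs of cycles with different vertex sets contribute zero. Different cycles on the same vertex set are negligible by Lemma A.2(iii). Rotations of the same cycle contribute at most $mC_0\kappa_N^m$. This proves (A.5).

By Lemma A.1 and Montel's theorem, the functions $\det(I-z\Delta)$ are tight in the space of holomorphic functions on $|z|<1/\tau$. Let $F$ be a limit in distribution along a subsequence. Then $F(0)=1$, and near zero $F(z)=\exp(-\sum_m\beta_mz^m/m)$. Each $\beta_m$ is the limit in distribution of $\operatorname{tr}\Delta^m$, which is a fixed polynomial in the first $m$ Taylor coefficients. By Fatou's lemma, $\mathbb E|\beta_m|\le2mC_0\tau^m$. The series therefore converges almost surely on the whole disc, and $F$ has no zeros there. So every limit in distribution of $\Gamma$ is almost surely positive. □

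**Lemma A.4** (NORMALITY) *Let $a$ be nonrandom with $\|a\|^2=O(1/N)$ and $\max_j|a_j|\le N^{-1+o(1)}$. Let $\xi$ be an error vector whose moments of each order are uniformly bounded, and let $\gamma$ be real with $|\gamma|<\rho$. Put $\tilde v=(I-\gamma^2S)^{-1}(\mathbb E\xi_j^2)_{j\le N}$. Then $\tilde v$ is uniformly bounded, and for every real $\zeta$,*

$$\mathbb E\exp\{\mathrm i\zeta\sqrt N\,a'G(\gamma)\xi\}-\exp\Big\{-\tfrac12\zeta^2N\sum_ja_j^2\tilde v_j\Big\}\to0 .$$

**Proof:** The row sums of $S$ are at most $\kappa_N$, so the series $\sum_m\gamma^{2m}S^m$ converges geometrically. By Lemma A.3 and Cauchy's estimates, $\sup_m\rho^m\sqrt N|a'\Delta^m\xi|=O_p(1)$. It thus suffices to treat both series truncated at a fixed $n$. Write

$$\sqrt N\sum_{m\le n}\gamma^ma'\Delta^m\xi=\sum_\pi U_\pi,\qquad U_\pi=\sqrt N\,\gamma^ma_{i_0}\Delta_{i_0i_1}\cdots\Delta_{i_{m-1}i_m}\xi_{i_m},$$

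where $\pi=(i_0,\dots,i_m)$ ranges over walks. The variable $\max_i|\xi_i|$ is mild. By Lemma A.2(ii), walks that repeat a vertex contribute at most $N^{-1/2+o(1)}$ in absolute mean, and we discard them.

The remaining terms have mean zero, and terms with different vertex sets are uncorrelated. Two different orderings of the same vertex set together contain a directed cycle, so these covariances sum to at most $N^{-1+o(1)}$. The variance is therefore $\sum_\pi\mathbb EU_\pi^2+o(1)$. The entries of $S$, and the row sums of the squared entries of $\mathbb EW$, are at most $N^{-1+o(1)}$. So we may replace $\mathbb E\Delta_{ij}^2$ by $S_{ij}$ and drop the requirement of distinct vertices, at a cost of $o(1)$. This gives the truncated version of $N\sum_ja_j^2\tilde v_j$.

A joint cumulant of $U_{\pi_1},\dots,U_{\pi_q}$ vanishes unless the union of the walks is connected. It is a fixed linear combination of products of moments. Each product is bounded by the expectation of $\prod_b|U_{\pi_b}|$, with $|\Delta_{ij}|$ and $|\xi_i|$ replaced by their sums over $q$ independent copies of the sample. Lemma A.2(i) applies to these sums as well. The $q$th cumulant of $\sum_\pi U_\pi$ is thus at most $N^{q/2}N^{-q}N^{1+o(1)}$ in absolute value, which tends to zero for $q\ge3$. The method of moments completes the proof. □

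We now restore the mean of $W$. Write $\langle\psi,\phi\rangle=\int\psi\phi$, and let a prime denote the transpose under this pairing. Define $L:\mathbb C^N\to L^2$ and $R:L^2\to\mathbb C^N$ by

$$(Lb)(y)=w(y)'b,\qquad(R\phi)_i=T\phi(X_i).$$

Then $\mathbb EW=RL$. The operator $T_N=LR$ has kernel $\sum_jw_j(x)t(y|X_j)$, which converges uniformly to $t(y|x)$. For bounded $\psi$ let $a(\psi)=\int w(y)\psi(y)\,dy$, so that $\langle\psi,Lb\rangle=a(\psi)'b$. By Assumption 3.1,

$$\|a(\psi)\|^2\le C\|\psi\|_\infty^2/N,\qquad\max_j|a_j(\psi)|\le N^{-1+o(1)}\|\psi\|_\infty .$$

Let $Z=Z(z)=L(G(z)-I)R$. Since $I-zW=(I-z\Delta)(I-zGRL)$,

$$\det(I-zW)=\det(I-z\Delta)\,\det\big(I-z(T_N+Z)\big). \tag{A.6}$$

The operator $Z$ is not small, but the next lemma shows that its square is.

**Lemma A.5** (FEEDBACK) *Let $\psi_N$ be nonrandom and uniformly bounded. Uniformly in $|z|\le\rho$:*

*(i) $\|Z\|_{HS}=O_p(1)$ and $\|Z'\psi_N\|=O_p(N^{-1/2})$.*

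*(ii) Suppose that $\phi_N$ is random, $\|\phi_N\|=O_p(1)$, and $T\phi_N(x)=o_p(1)$ for each $x$. Then $\|Z\phi_N\|=o_p(1)$ and $\langle\psi_N,Z\phi_N\rangle=o_p(N^{-1/2})$.*

*(iii) With probability approaching one $I+zZ$ is invertible, and in Hilbert–Schmidt norm*

$$\big(I-z(T_N+Z)\big)(I+zZ)=I-zT+o_p(1). \tag{A.7}$$

**Proof:** For nonrandom real $b$ we have $(G-I)b=zG\Delta b$, and $\Delta b$ is an error vector. So (A.4) gives

$$\mathbb E\big[\Gamma^2\sup_z|a'(G-I)b|^2\big]\le C\|a\|^2\|b\|_\infty^2 .$$

Take $b=(t(y|X_i))_i$ and $a=w(x)$ or $a=a(\psi_N)$, and integrate over $x$ and $y$. This proves (i). The choice $a=a(t(\cdot|x))$ gives $\|TZ\|_{HS}=O_p(N^{-1/2})$, and so $\|T_NZ\|_{HS}=o_p(1)$.

Given $\epsilon>0$, partition $\mathbb X$ into finitely many sets $B_c$ with points $x_c$ such that $|t(y|x)-t(y|x_c)|\le\epsilon$ for $x\in B_c$. Then $Z=Z_1+Z_2$, where

$$Z_1\phi=\sum_cT\phi(x_c)f_c,\qquad f_c=L(G-I)(1\{X_i\in B_c\})_{i\le N}.$$

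By the same inequality, $\|f_c\|=O_p(1)$, $\langle\psi_N,f_c\rangle=O_p(N^{-1/2})$, and $Z_2$ obeys the bounds in (i) multiplied by $\epsilon$. Letting $N\to\infty$ and then $\epsilon\to0$ proves (ii).

Part (i) with $\psi_N=t(\cdot|x_c)$ gives $\|Z_1Z\|_{HS}=o_p(1)$, and the same limits give $\|Z^2\|_{HS}=o_p(1)$. Now $(I+zZ)(I-zZ)=I-z^2Z^2$, and the left side of (A.7) equals $I-zT_N-z^2T_NZ-z^2Z^2$. This proves (iii). □

**Proof of Theorem 4.1:** Take $|\gamma|<\rho<1/\tau$ and $z=\gamma$. By (A.6), (A.7) and Lemma A.3, $I-\gamma W$ is invertible with probability approaching one, and $\|(I-\gamma(T_N+Z))^{-1}\|=O_p(1)$. The operators $(I-\gamma T_N)^{-1}$ and their transposes are uniformly bounded on $L^2$. They are also uniformly bounded in the supremum norm, because the kernel of $T_N$ is bounded.

*Bias.* Let $\bar g=(I-\gamma T_N)^{-1}L(\mu(X_i))_i$. Then $(I-\gamma T_N)(\bar g-g)=L(g(X_i))_i-g$. The weights reproduce polynomials and $g$ is smooth, so the right side is $O(r_N^s)$ uniformly. Thus $\|\bar g-g\|_\infty=o(N^{-1/2})$.

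*Expansion.* Let $\xi_i$ be $Y_i+\gamma D_i\bar g(X_i^+)$ minus its mean. Then $\phi=\hat g-\bar g$ equals $L(I-\gamma W)^{-1}\xi$, and so

$$\phi=LG\xi+\gamma(T_N+Z)\phi. \tag{A.8}$$

Integrating (A.4) with $a=w(y)$ gives $\|LG\xi\|=O_p(1)$, and hence $\|\phi\|=O_p(1)$. For bounded $\psi$, put $\psi_N=(I-\gamma T_N')^{-1}\psi$. By (A.8),

$$\langle\psi,\phi\rangle=a(\psi_N)'G\xi+\gamma\langle\psi_N,Z\phi\rangle .$$

Both terms are $O_p(N^{-1/2})$. Taking $\psi=t(\cdot|x)$ shows that $\phi$ satisfies the conditions of Lemma A.5(ii), so the second term is in fact $o_p(N^{-1/2})$. For $\psi=\nu$ we have $\psi_N\to\omega$ uniformly. Therefore

$$\langle\nu,\phi\rangle=a(\omega)'G\xi+o_p(N^{-1/2}).$$

The function $\chi=(T_N+Z)\phi$ has norm $o_p(1)$, by Lemma A.5(ii) and the equicontinuity of $T\phi$. It is independent of the initial states, so $N^{-1}\sum_i\chi(X_i^0)-\langle\nu,\chi\rangle=o_p(N^{-1/2})$. Averaging (A.8) over the initial states now gives

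$$\hat\theta-\theta=\frac1N\sum_i\{g(X_i^0)-\theta\}+a'G\xi+o_p(N^{-1/2}),\qquad a=a(\omega)+\frac1N\sum_iw(X_i^0)-a(\nu).$$

*Limit distribution.* We have $\mathbb E\|a\|^2=O(1/N)$, and $N\max_j|a_j|$ is mild by the argument used for the columns of $W$. So Lemma A.4 applies conditionally on the initial states, on events of probability arbitrarily close to one. Since $\mathbb E\xi_j^2-\sigma^2(X_j)\to0$ uniformly, the conditional variance is $N\sum_ja_j^2v_j+o_p(1)$.

Replacing one initial state changes $N\sum_ja_j^2v_j$ by $O(\max_j|a_j|+1/N)$. By the Efron–Stein inequality its variance is at most $N^{-1+o(1)}$. Its mean is $V_N-\mathbb V(g(X^0))+O(1/N)$. Combined with the central limit theorem for $\sum_ig(X_i^0)$, this shows that the characteristic function of $\sqrt N(\hat\theta-\theta)$ differs from that of $\mathcal N(0,V_N)$ by $o(1)$.

Finally, $V_N=O(1)$ because $v$ is bounded. Also $V_N\ge\inf_x\sigma^2(x)/k$, because $v_j\ge\sigma^2(X_j)$ and $\|w(y)\|^2\ge1/k$. □

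**Proof of Theorem 4.2:** We use the following inequality of Esseen (1968). For i.i.d. real variables $\eta_i$ and $b>0$,

$$\sup_c\Pr\Big(\Big|\sum_{i\le N}\eta_i-c\Big|\le b\Big)\le Cb\,\big\{N\,\mathbb E\min((\eta_1-\eta_2)^2,b^2)\big\}^{-1/2},$$

where $C$ is an absolute constant.

Let $\mathbf X^+=(X_i^+)_{i\le N}$, which determines $W$. When $I-\gamma W$ is invertible, put $u(y)=(I-\gamma W')^{-1}w(y)$. Then $\hat g(y)=u(y)'\mathbf Y$ and, with $e_j$ the $j$th unit vector,

$$u(y)=\sum_jw_j(y)\{e_j+\gamma u(X_j^+)\}. \tag{A.9}$$

Suppose that the probability in the theorem is at least $2\delta>0$ along a subsequence, for some $B\ge1$. Let $U,\tilde U,U_1,U_2,\dots$ be further independent draws from $\nu$.

*Step 1: a bound on $u$.* Let $\mathcal A$ be the event that the probability in the theorem is at least $\delta$ given $(\mathbf X^+,\mathbf Y)$. Then $\Pr(\mathcal A)\ge\delta$. On $\mathcal A$, Esseen's inequality with $\eta_i=\hat g(X_i^0)$ and $b=B\sqrt N$ gives

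$$\mathbb E\big[\min\{(\hat g(U)-\hat g(\tilde U))^2,N\}\mid\mathbf X^+,\mathbf Y\big]\le C_1 .$$

Let $\mathcal A_0=\{\Pr(\mathcal A\mid\mathbf X^+)\ge\delta/2\}$. Then $\Pr(\mathcal A_0)\ge\delta/2$, and $I-\gamma W$ is invertible on $\mathcal A_0$. Given $(\mathbf X^+,U,\tilde U)$, the difference $\hat g(U)-\hat g(\tilde U)$ is Gaussian with standard deviation proportional to $\|u(U)-u(\tilde U)\|$. It is smaller in absolute value than $\delta/4$ standard deviations with probability at most $\delta/4$. Multiplying the last display by $1_{\mathcal A}$ and averaging over $\mathbf Y$ therefore gives, on $\mathcal A_0$,

$$\mathbb E\big[\min\{\|u(U)-u(\tilde U)\|^2,N\}\mid\mathbf X^+\big]\le C_2. \tag{A.10}$$

*Step 2: the tree.* Fix $m$. Generation $0$ consists of the supports of $w(U)$ and $w(\tilde U)$. Generation $l+1$ consists of the supports of $w(X_i^+)$ for $i$ in generation $l$. Let $\mathcal I$ be the union of generations $0,\dots,m$, and let $\mathcal V$ be generation $m$. Then $|\mathcal I|\le n$ for a constant $n$.

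Each new draw has a bounded density, so its support contains a given unit with probability $O(r_N^K)$. With probability approaching one, therefore, no unit is met twice. In that case (A.9) gives

$$u(U)-u(\tilde U)=\sum_{i\in\mathcal I}c_ie_i+\gamma\sum_{i\in\mathcal V}c_i\,u(X_i^+). \tag{A.11}$$

For $i$ in generation $l$, $c_i$ is $\pm\gamma^l$ times the product of the $l+1$ weights on the path to $i$. Because the weights sum to one, $\sum_{i\in\mathcal V}c_i=0$.

Let $\Psi=\sum_{i\in\mathcal I}c_i^2$, with $\Psi=0$ if some unit is met twice. It is bounded for fixed $m$. Couple the construction with a branching process that draws a fresh copy of $X_i^+$ whenever it meets $i$. The two agree with probability approaching one. The same holds jointly for two independent pairs $(U,\tilde U)$, whose branching processes are independent. Hence the variance of $\mathbb E[\Psi\mid\mathbf X^+]$ tends to zero. Since $\int\|w(y)\|^2p(y|x)\,dy\to\kappa$ uniformly in $x$,

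$$\mathbb E[\Psi\mid\mathbf X^+]\xrightarrow{p}2\kappa\sum_{l=0}^m(\gamma^2\kappa)^l\ge2\kappa(m+1). \tag{A.12}$$

*Step 3: the last sum in (A.11) does not cancel the first.* Define

$$\mathcal S=\{b\in\mathbb R^N:\ b_i=\gamma(Wb)_i\text{ for all }i\notin\mathcal I\},\qquad\mathcal F=\{Lb+c:\ b\in\mathcal S,\ c\in\mathbb R\}.$$

If $I-\gamma W$ is invertible, $\mathcal S$ is spanned by the columns of its inverse with index in $\mathcal I$. In that case $\dim\mathcal F\le n+1$, and $\mathcal F$ contains the coordinate function $u_j(\cdot)$ for each $j\in\mathcal I$.

Condition on $U$, $\tilde U$ and the rows outside $\mathcal V$. These determine $\mathcal F$. The points $X_i^+$, $i\in\mathcal V$, still have their original densities, which are at most $C\nu$.

For a fixed function space of dimension at most $n+1$, the leverages of $J+1$ points sum to at most $n+1$. By symmetry, each of $J+1$ i.i.d. points has leverage above $1/2$ with probability at most $2(n+1)/(J+1)$. Apply this to $X_i^+,U_1,\dots,U_J$, at the cost of the factor $C$, with the functions $u_j(\cdot)-u_j(U_1)\in\mathcal F$. On $\mathcal A_0$, outside an event of probability $Cn^2/J+o(1)$, we obtain

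$$\{u_j(X_i^+)-u_j(U_1)\}^2\le\sum_{b=1}^J\{u_j(U_b)-u_j(U_1)\}^2\quad\text{for all }i\in\mathcal V,\ j\in\mathcal I. \tag{A.13}$$

Fix $B_1$. By (A.10), on $\mathcal A_0$ we have $\|u(U_b)-u(U_1)\|\le B_1$ for all $b\le J$, except with probability $JC_2/B_1^2$. When this holds, the right side of (A.13) exceeds $N^{-1/2}$ for at most $JB_1^2N^{1/2}$ units $j$. This set of units is determined by $(\mathbf X^+,U_1,\dots,U_J)$.

Given these variables, any one unit belongs to $\mathcal I$ with probability at most $Cr_N^K$ times the number of units that lead to it in at most $m$ steps. That number is bounded by a power of the largest number of nonzero entries in a column of $W$, which is mild. So $\mathcal I$ meets the exceptional set with probability tending to zero.

Outside all these events, $|u_j(X_i^+)-u_j(U_1)|\le N^{-1/4}$ for $i\in\mathcal V$ and $j\in\mathcal I$. Since $\sum_{\mathcal V}c_i=0$, coordinate $j\in\mathcal I$ of (A.11) is $c_j+O(N^{-1/4})$. Thus $\|u(U)-u(\tilde U)\|^2\ge\Psi-o(1)$.

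The excluded probability can be made arbitrarily small by choosing first $J$ and then $B_1$ large. So (A.10) and (A.12) give

$$C_2\Pr(\mathcal A_0)\ge\mathbb E[1_{\mathcal A_0}\Psi]-o(1)\ge2\kappa(m+1)\Pr(\mathcal A_0)-o(1).$$

Because $C_2$ does not depend on $m$ and $\Pr(\mathcal A_0)\ge\delta/2$, this is a contradiction for large $m$. □

**Proof of Theorem 4.3:** We use the regularized determinant $\det_2(I+A)$ (Simon, 2005, Chapter 9). It is Lipschitz in $A$ on bounded sets of Hilbert–Schmidt operators, and it equals $\det(I+A)e^{-\operatorname{tr}A}$ for $A$ of finite rank. The zeros of $\det_2(I-zT)$ are the reciprocals of the nonzero eigenvalues of $T$, with algebraic multiplicity.

For (i), take $\rho=1/\varrho$. The regularized determinant of the left side of (A.7) is holomorphic and converges to $\det_2(I-zT)$, uniformly on $|z|\le\rho$, in probability. By (A.6), Lemma A.3 and Lemma A.5(iii), with probability approaching one it has the same zeros there as $\det(I-zW)$. Rouché's theorem gives (i).

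For (ii) and (iii), take $1/|\lambda|<\rho<1/\tau$. By (i), $\hat\lambda$ is consistent and, with probability approaching one, simple and real. Since $T_N\to T$ in norm, $T_N$ has a simple eigenvalue $\bar\lambda\to\lambda$ with a left eigenfunction $\bar\omega\to\omega_\lambda$. This convergence is uniform because $\bar\omega=T_N'\bar\omega/\bar\lambda$. With $\boldsymbol\varphi=(\varphi(X_i))_i$ we have $R\varphi=\lambda\boldsymbol\varphi$, and so

$$(\bar\lambda-\lambda)\langle\bar\omega,\varphi\rangle=\lambda\langle\bar\omega,L\boldsymbol\varphi-\varphi\rangle=O(r_N^s)=o(N^{-1/2}).$$

Put $\hat z=1/\hat\lambda$ and $Z=Z(\hat z)$. By (A.6) there is a $\hat\varphi\ne0$ with $(T_N+Z)\hat\varphi=\hat\lambda\hat\varphi$. Write $\hat\varphi=(I+\hat zZ)\chi$. By (A.7), $\|(I-T/\lambda)\chi\|=o_p(\|\chi\|)$. The operator $I-T/\lambda$ has closed range and its null space is spanned by $\varphi$, so we can normalize to have $\chi=\varphi+o_p(1)$.

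By Lemma A.5(i), $\langle\bar\omega,\hat\varphi\rangle\to1$ in probability, and $\hat\varphi-\varphi$ satisfies the conditions of Lemma A.5(ii). Pairing the eigenvalue equation with $\bar\omega$ gives

$$(\hat\lambda-\bar\lambda)\langle\bar\omega,\hat\varphi\rangle=\langle\bar\omega,Z\varphi\rangle+o_p(N^{-1/2})=\lambda\hat z\,a(\bar\omega)'G(\hat z)\Delta\boldsymbol\varphi+o_p(N^{-1/2}).$$

By (A.4) and Cauchy's estimates we may replace $\hat z$ by $1/\lambda$ and $\bar\omega$ by $\omega_\lambda$. Hence

$$\hat\lambda-\lambda=a(\omega_\lambda)'G(1/\lambda)\Delta\boldsymbol\varphi+o_p(N^{-1/2}),$$

which proves (ii).

For (iii), apply Lemma A.4 with $\xi=\Delta\boldsymbol\varphi$, for which $\mathbb E\xi_j^2-\sigma_\lambda^2(X_j)\to0$ uniformly. The variance is bounded away from zero because $N\|a(\omega_\lambda)\|^2\ge(\sum_j|a_j(\omega_\lambda)|)^2$ and $a(\omega_\lambda)'\boldsymbol\varphi\to1$. □
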